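# Recalibration with Few Labels: Identification Regret Below $2^{-n}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of many questions has $n$ binary labels and a nondecreasing recalibration map drawn from an unknown prior. Even infinitely many questions need not determine the Bayes rule. Li and Yang (2026) placed the worst-case cost of this ambiguity, the identification regret, between $\beta_\star^{-n}/(72\sqrt n)$ and $2^{-n}$, where $\beta_\star\approx3.583$. We improve the upper bound to $C\cdot3.2^{-n}$ for every output law. The exponential base therefore lies in $[3.2,\beta_\star]$ rather than $[2,\beta_\star]$. The bound is stable under misspecification of the prior, and so holds with finitely many questions up to an explicit vanishing term. For arbitrary measurable maps we show that the regret is at most $2^{-n/2}$, and in the worst case at least $2^{-n-o(n)}$ for non-atomic output laws. Thus monotonicity is not needed for exponential decay, but it strictly increases the base. The conjecture that the monotone base equals $\beta_\star$ remains open.

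## 1 Introduction

Empirical Bayes learns a prior from many related problems and uses it to decide each one. If each problem supplies only $n$ binary labels, the data reveal the moments of the prior up to order $n$, whereas the Bayes rule depends on order $n+1$. How much does the missing moment cost, and how much of that cost does a shape constraint remove?

**The identification limit.** Li and Yang (2026) study this question for the recalibration of probabilities. Their fixed-effects theorem is sharp up to constants. Their random-effects theorem (Theorem 4.2) leaves an exponential gap:

$$\frac{\beta_\star^{-n}}{72\sqrt n}\le\sup_{G\in\mathcal G_{\rm mono}}\mathrm{Reg}_n(G;\mathcal G_{\rm mono})\le2^{-n},\qquad \beta_\star=2e^{2\,\mathrm{Cat}/\pi}.\tag{1.1}$$

Here $\mathcal G_{\rm mono}$ is the class of priors on nondecreasing maps and Cat is Catalan's constant. They prove that $\beta_\star$ is the exact base for constant maps and conjecture the same for monotone maps. The obstacle they identify is the lack of a *weighted* Chebyshev inequality on the ordered simplex. We construct one.

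**Contributions.**

1. **A larger base** (Theorem 3.1). The upper bound in (1.1) improves to $C\cdot3.2^{-n}$. This closes four fifths of the gap between the exponents.
2. **Finitely many questions** (Corollary 3.3). For a known output law, a procedure using $m$ questions attains this bound up to a term that vanishes as $m\to\infty$. This answers open problem 2 of Li and Yang in that setting.
3. **Maps without order** (Theorem 4.1). The regret decays exponentially for arbitrary maps, which answers their open problem 5. The base is then at most $2$ for non-atomic output laws.

| Worst-case quantity | Li and Yang (2026) | This paper |
|---|---|---|
| Regret, monotone maps | base in $[2,\beta_\star]$ | base in $[3.2,\beta_\star]$ |
| Excess risk, $m$ questions | lower bound only | at most $\min\{2^{-n},C\,3.2^{-n}\}+o_m(1)$ |
| Regret, arbitrary maps | decay not known | base in $[\sqrt2,2]$ (non-atomic law) |

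**Related work.** Non-identification for coins goes back to Robbins (1964), and the bound $2^{-n}$ for coins to Skibinsky (1968). From Li and Yang we take the model, the reduction to the top moment, the use of products $\prod_i(\theta_i-a_i)$, and the idea of trading that moment against the probability of a label pattern. They carry out this trade for constant maps only. Unweighted least polynomials on such domains are studied by Dressler et al. (2024).

Two devices come from univariate approximation theory. A high-order zero at an endpoint is the defining feature of Lorentz's incomplete polynomials (Saff and Varga, 1978). The representation of weighted equilibrium measures as mixtures of unweighted ones is due to Buyarov and Rakhmanov (1999). Our addition is a placement of these measures along a sorted vector that adapts to the label pattern. Minimum-distance estimation and the use of independent copies to compute a tensor norm are standard.

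**Scope and organization.** The constant $C$ is not optimized, so the improvement concerns large $n$. Section 2 fixes notation. Sections 3 and 4 state the results and explain the arguments, and Section 5 lists what remains open. The appendices give the proofs.

## 2 Setting

Let $\mu$, the *output law*, be a Borel probability measure on $[0,1]$, possibly with atoms. A *prior* $G$ is the law of a jointly measurable random map $g:[0,1]\to[0,1]$. All priors form the class $\mathcal G_{\rm all}$, and those with nondecreasing paths form $\mathcal G_{\rm mono}$.

One question's data are $D=(X,Y)$. The outputs $X\sim\mu^{\otimes n}$ are independent of the randomness generating $g$. Given both, the labels $Y_i\sim\mathrm{Bern}(g(X_i))$ are independent. For $y\in\{0,1\}^n$ and $\theta_i=g(x_i)$, put

$$v_y(\theta)=\prod_{i=1}^n\theta_i^{y_i}(1-\theta_i)^{1-y_i},\qquad Z_G(x,y)=\mathbb E_Gv_y,\qquad N_G(p;x,y)=\mathbb E_G[g(p)v_y].$$

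The function $Z_G$ is the density of $D$. Write $d(G,G')=\frac12\|Z_G-Z_{G'}\|_1$ for the total variation distance between the data laws.

A rule $\delta$ has risk $R(\delta,G)=\mathbb E\|\delta(D)-g\|_{L_2(\mu)}^2$. The least risk $R_n^*(G)$ is attained by the posterior mean $\delta_G=N_G/Z_G$, set to $0$ where $Z_G=0$. By orthogonality,

$$R(\delta,G)-R_n^*(G)=\int\sum_yZ_G\,(\delta-\delta_G)^2\,d\mu^{\otimes(n+1)}(p,x).\tag{2.1}$$

The *identification regret* within a class $\mathcal G$ is

$$\mathrm{Reg}_n(G;\mathcal G)=\inf_\delta\ \sup_{G'\in\mathcal G:\ d(G,G')=0}\big(R(\delta,G')-R_n^*(G')\big).$$

Let $\Sigma_n=\{0\le\theta_1\le\dots\le\theta_n\le1\}$. The letter $C$ denotes universal constants that may change between lines. We use the following unweighted inequality.

**Fact 2.1** (Li and Yang, Lemma 4.5). *For every $l\ge1$ there are $a_1,\dots,a_l\in[0,1]$ such that $\prod_{i\le l}|\theta_i-a_i|\le2\cdot4^{-l}$ on $\Sigma_l$.*

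## 3 What order buys: the base 3.2

The unidentified moment is exponentially smaller than the square root of a typical pattern's probability, by a factor that more than pays for the $2^n$ patterns. We state the resulting bound, then the inequality behind it, then its finite-$m$ form.

### 3.1 The regret for monotone maps

**Theorem 3.1.** *For every $\mu$, every $n\ge1$ and all $G,G'\in\mathcal G_{\rm mono}$,*

$$R(\delta_{G'},G)-R_n^*(G)\le\min\{2^{-n},\,C\cdot3.2^{-n}\}+16\cdot44^n\,d(G,G').$$

*In particular, with the lower bound from (1.1),*

$$\frac{\beta_\star^{-n}}{72\sqrt n}\le\sup_{G\in\mathcal G_{\rm mono}}\mathrm{Reg}_n(G;\mathcal G_{\rm mono})\le C\cdot3.2^{-n}.$$

**Proof idea.** When $d(G,G')=0$, the excess risk is the average of $\sum_yU^2/Z_G(x,y)$, where $U$ is the difference of the two top moments. This difference is unchanged when each factor $\theta_i$ is replaced by $\theta_i-a_i$. We choose the $a_i$ separately for each pattern. The next proposition, used with $Z=Z_G(x,y)$, then gives $|U|\le CK_y\sqrt Z$.

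### 3.2 A weighted inequality on the ordered simplex

**Proposition 3.2.** *There are numbers $K_y\ge0$, $y\in\{0,1\}^n$, with $\sum_yK_y^2\le C\cdot3.2^{-n}$ and the following property. For each $y$ and each $Z\in(0,1]$ there are $a_1,\dots,a_n\in[-11,11]$ such that*

$$\prod_{i=1}^n|\theta_i-a_i|\le K_y\,Z^{-1/3}\max\{Z,v_y(\theta)\}^{5/6}\qquad\text{for all }\theta\in\Sigma_n.$$

**Outline of the proof.** Suppose $y$ has $s$ ones. The lowest $2s/3$ coordinates, whatever their labels, control the factor $\prod_{y_i=1}\theta_i$. The highest $2(n-s)/3$ coordinates control the other factor of $v_y$. The middle third is handled by Fact 2.1.

The difficulty is that a few tiny coordinates can make $v_y$ negligible while the others stay large. We therefore give the lowest coordinates zeros at the origin. The following coordinates receive zeros at the scale $Z^{1/s}$, and these move away from the origin as the index grows. A comparison of distribution functions then proves the inequality for all sorted vectors at once.

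The construction is expensive when ones crowd the bottom of the sample or zeros crowd the top. Such patterns are rare enough to cost only a constant factor in $\sum_yK_y^2$.

### 3.3 Finitely many questions

**Corollary 3.3.** *Let $m\ge2$ independent questions have maps $g_1,\dots,g_m$ drawn from an unknown $G\in\mathcal G_{\rm mono}$. There is a procedure, depending only on the data and on $(m,n,\mu)$, with*

$$\frac1m\sum_{j=1}^m\mathbb E\|\widehat g_j-g_j\|^2_{L_2(\mu)}-R_n^*(G)\le\min\{2^{-n},C\cdot3.2^{-n}\}+96\cdot88^n\,m^{-1/(n+2)}.$$

**Proof idea.** Fit a monotone prior to a histogram of the other questions and use its posterior mean. Theorem 3.1 needs no lower bound on the pattern probabilities, so accuracy in total variation suffices.

## 4 What survives without order: arbitrary maps

**Theorem 4.1.**

*(a) For every $\mu$, every $n\ge1$ and all $G,G'\in\mathcal G_{\rm all}$ with $d(G,G')=0$, we have $R(\delta_{G'},G)-R_n^*(G)\le2^{-n/2}$. Hence $\mathrm{Reg}_n(G;\mathcal G_{\rm all})\le2^{-n/2}$.*

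*(b) If $\mu$ is non-atomic, then $\sup_G\mathrm{Reg}_n(G;\mathcal G_{\rm all})\ge2^{-n-o(n)}$.*

**Proof idea.** The squared $L_2$ norm of $U$ is a moment of one real variable, the inner product of two independent maps. A univariate Chebyshev polynomial therefore controls it. The lower bound uses a cosine with a random phase.

By (b) and Theorem 3.1, for non-atomic $\mu$ the worst-case regret is exponentially smaller with monotonicity than without it. The bound (1.1) does not give this separation.

## 5 Discussion

The ratio of the upper to the lower bound for monotone maps falls from about $1.79^n$ to about $1.12^n$. Three problems remain.

**1. The exact monotone base.** We do not prove the conjecture of Li and Yang. Our argument loses in two places: it treats the two factors of $v_y$ separately, and it spends a fixed fraction of the zeros at the endpoints.

**2. The base without order.** Is the lower bound in Theorem 4.1(b) sharp?

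**3. The number of questions.** The remainder in Corollary 3.3 is crude. How large must $m$ be before identification, rather than estimation, dominates the excess risk?

## Appendix A. Proof of the weighted inequality

Lemmas A.1 and A.2 construct distributions of zeros and turn them into actual zeros. Lemmas A.3 and A.4 place these distributions along the sorted vector. Lemma A.5 treats one factor of $v_y$, and Section A.4 combines the two factors.

### A.1 Distributions of zeros

For a probability measure $\nu$, write $V^\nu(t)=\int\log|t-a|\,d\nu(a)$. The arcsine law on $[\alpha,\beta]$ has potential $\log\frac{\beta-\alpha}4+\Gamma(t)$. Here $\Gamma$ is continuous, vanishes on $[\alpha,\beta]$, and satisfies $|\Gamma'(t)|=((t-\alpha)(t-\beta))^{-1/2}$ elsewhere on $\mathbb R$ (Saff and Totik, 1997, Chapter I).

Fix $\varepsilon\in[0,\frac23]$ and put $\sigma=\sin^2(\pi\varepsilon/2)$. For $\varepsilon<u\le\frac45$ and $\phi=\pi u/2$, set

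$$\alpha_u=\frac{\sigma}{\sin^2\phi},\qquad\beta_u=\frac{1-\sigma}{\cos^2\phi}.$$

Then $0\le\alpha_u<1<\beta_u<11$. Let $\nu_\varepsilon$ be the mixture of the arcsine laws on $[\alpha_u,\beta_u]$, with $u$ uniform on $(\varepsilon,\frac45]$. Define

$$\gamma(\varepsilon)=\int_\varepsilon^{4/5}\log\frac4{\beta_u-\alpha_u}\,du.$$

**Lemma A.1.** *For $t>0$ and $0\le\varepsilon\le\frac23$,*

$$\big(\tfrac45-\varepsilon\big)V^{\nu_\varepsilon}(t)\le(\log t)^+-\varepsilon\log t-\gamma(\varepsilon),\tag{A.1}$$

$$\gamma(\varepsilon)\ge0.588-\tfrac12\big(1.021\,\varepsilon^2+1.002\,\varepsilon^4\big).\tag{A.2}$$

*Proof.* **Step 1 (the potential).** Let $\Gamma_u$ be the function $\Gamma$ for $[\alpha_u,\beta_u]$. Fix $t\ne1$ and substitute $z=(t\sin^2\phi-\sigma)/(t-1)$. Then

$$(t-\alpha_u)(t-\beta_u)=\frac{(t-1)^2z(1-z)}{\sin^2\phi\cos^2\phi},\qquad t\,|\Gamma_u'(t)|\,du=\frac{\mathbf 1\{0<z<1\}\,|dz|}{\pi\sqrt{z(1-z)}}.$$

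At $u=\varepsilon$ we have $z=\sigma$. As $u$ grows, $z$ increases if $t>1$ and decreases if $t<1$. The arcsine law on $[0,1]$ gives mass $\varepsilon$ to $[0,\sigma]$. Hence $\int_\varepsilon^{4/5}t|\Gamma_u'(t)|\,du$ is at most $1-\varepsilon$ for $t>1$, and at most $\varepsilon$ for $t<1$. Since $\Gamma_u(1)=0$, integrating in $t$ proves (A.1).

**Step 2 (the derivative of $\gamma$).** We have

$$\frac4{\beta_u-\alpha_u}=\frac{\sin^2\pi u}{\sin\frac{\pi(u-\varepsilon)}2\,\sin\frac{\pi(u+\varepsilon)}2}.$$

Split the logarithm into three terms, substitute $u\mp\varepsilon$ in the last two integrals, and differentiate in $\varepsilon$. This gives $\gamma'=-I$, where

$$I(\varepsilon)=\log\frac{\sin(\frac{2\pi}5+\frac{\pi\varepsilon}2)}{\sin(\frac{2\pi}5-\frac{\pi\varepsilon}2)}=2\,\mathrm{artanh}\Big(\tan\frac\pi{10}\tan\frac{\pi\varepsilon}2\Big).$$

The function $I$ is an odd power series with nonnegative coefficients, so $I(\varepsilon)/\varepsilon$ is convex in $\varepsilon^2$. The endpoint values $I'(0)=1.0207\ldots$ and $I(\frac23)=1.2737\ldots$ therefore give $I(\varepsilon)\le1.021\varepsilon+2.004\varepsilon^3$ on $[0,\frac23]$.

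**Step 3 (the value at zero).** Use $\int_0^1\log(2\cos\frac{\pi u}2)\,du=0$ and $\log(\sin z/z)\le-z^2/6$. Then

$$\gamma(0)=-2\int_0^{1/5}\log\Big(2\sin\frac{\pi u}2\Big)du\ge\frac25\Big(1+\log\frac5\pi\Big)+\frac{\pi^2}{4500}>0.588.$$

Together with Step 2, this proves (A.2). ∎

Let $\mathcal N$ be the set of mixtures of the measures $\nu_\varepsilon$, $0\le\varepsilon\le\frac23$.

**Lemma A.2.** *Every $\nu\in\mathcal N$ satisfies $\log t\le V^\nu(t)+C$ for $t>0$. For any $\nu^{(1)},\dots,\nu^{(l)}\in\mathcal N$ there are $b_1,\dots,b_l\in[0,11]$ such that*

$$\sum_{i\le l}\log|t_i-b_i|\le\sum_{i\le l}V^{\nu^{(i)}}(t_i)+\frac l{1000}+C\qquad\text{whenever }0\le t_1\le\dots\le t_l.$$

*Proof.* **Step 1 (truncation).** An arcsine law on an interval of length $w$ gives mass at most $C(\rho/w)^{1/4}$ to any interval of radius $\rho$. Also $\beta_u-\alpha_u\ge4(\sin^2\phi-\sigma)\ge4(u-\varepsilon)^2$. Integrating in $u$ gives $\nu([t-\rho,t+\rho])\le C\rho^{1/4}$ for all $\nu\in\mathcal N$.

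Put $k(t,a)=\log\max\{|t-a|,\rho\}$. Then

$$0\le\int k(t,a)\,d\nu(a)-V^\nu(t)=\int_0^\rho\nu([t-r,t+r])\frac{dr}r\le C\rho^{1/4}.$$

Fix $\rho$ so that the right side is at most $\eta=1/4000$. The function $\tilde k(t,a)=k(t,a)-\log(1+t)$ extends continuously to the compact set $[0,\infty]\times[0,11]$. It is therefore bounded, which proves the first claim.

**Step 2 (random zeros).** Partition $[0,\infty]$ into a fixed number $L$ of intervals, on each of which every $\tilde k(\cdot,a)$ oscillates by at most $\eta$. Choose one representative in each. There are at most $(l+1)^L$ nondecreasing vectors of representatives.

Draw $b_i\sim\nu^{(i)}$ independently. By Hoeffding's inequality and a union bound, some outcome satisfies

$$\sum_i\big(\tilde k(t_i,b_i)-\mathbb E\,\tilde k(t_i,b_i)\big)\le C\sqrt{l\log(l+1)}\le\eta l+C$$

for all these vectors. Passing to an arbitrary nondecreasing vector costs at most $2\eta l$, and the truncation costs at most $\eta l$. ∎

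### A.2 Placing the distributions

A *profile* is a continuous function $\varepsilon:[0,\frac56]\to[0,\frac23]$. Associate with it

$$A(r)=\int_0^r\varepsilon,\qquad c=A(\tfrac56),\qquad\xi(r)=A(r)+\tfrac23-\tfrac45r.$$

The map $\xi$ decreases from $\frac23$ to $c$, with $|\xi'|=\frac45-\varepsilon$. Positions below $c$ will receive a zero at the origin. Position $\xi(r)$ will receive the distribution $\nu_{\varepsilon(r)}$.

**Lemma A.3.** *Let $f$ be a continuous distribution function on $[0,T]$, $T\ge1$, with $f(x)\le x$. Suppose that $A(r)\ge rf(\xi(r))$ for all $r$. Then every bounded nondecreasing $\ell$ on $(0,T]$ satisfies*

$$\int_0^c\ell(x)\,dx+\int_0^{5/6}\Big[\ell(\xi(r))^+-\varepsilon(r)\,\ell(\xi(r))\Big]dr\le\frac56\Big(\int\ell\,df\Big)^+.$$

*Proof.* Choose $\bar r\in[0,\frac56]$ such that $\ell(\xi(r))\ge0$ for $r<\bar r$ and $\ell(\xi(r))<0$ for $r>\bar r$. The left side equals $\int\ell\,d\lambda$, where $\lambda$ is Lebesgue measure on $[0,c]$ plus the image under $\xi$ of $(\mathbf 1\{r<\bar r\}-\varepsilon(r))\,dr$. This signed measure has total mass $\bar r$.

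We claim that $\lambda([0,x])\ge\bar rf(x)$ for every $x$. For $x\le c$ the left side is $x$, and for $x\ge\frac23$ it is $\bar r$, so both cases are immediate. For $x=\xi(r)$,

$$\lambda([0,x])=A(r)+(\bar r-r)^+\ge\big(r+(\bar r-r)^+\big)f(x)\ge\bar rf(x).$$

Since $\ell$ is nondecreasing and the total masses agree, integration by parts gives $\int\ell\,d\lambda\le\bar r\int\ell\,df$. This is at most $\frac56(\int\ell\,df)^+$. ∎

**Lemma A.4.** *For every $h\ge0$ there is a profile with*

$$A(r)\ge r\min\{\xi(r),\tfrac58\xi(r)+h\}\quad\text{for all }r,\qquad\int_0^{5/6}\gamma(\varepsilon(r))\,dr\ge0.469-0.52\,h.$$

*Proof.* Put $\mathcal L(\varepsilon)=\int(1.021\varepsilon^2+1.002\varepsilon^4)\,dr$. By (A.2), the second requirement follows from $\mathcal L\le0.042+1.04h$.

**Step 1 (two profiles).** For $\vartheta\in\{\frac58,1\}$ let $w=1-5\vartheta/6$ and

$$\varepsilon_\vartheta(r)=\frac45\Big(1-\frac w{(1-\vartheta r)^2}\Big)^+.$$

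This function is at most $2\vartheta/3$. It is the positive part of the derivative of $B(r)=\vartheta r(\frac23-\frac45r)/(1-\vartheta r)$. Hence $A\ge B$, which rearranges to

$$A(r)\ge\vartheta\,r\,\xi(r).\tag{A.3}$$

The substitution $u=1-\vartheta r$ gives

$$\int\varepsilon_\vartheta^2=\frac{(4/5)^2}\vartheta\Big(1+2w-\frac{w^2}3-\frac83\sqrt w\Big),$$

$$\int\varepsilon_\vartheta^4=\frac{(4/5)^4}\vartheta\Big(1+4w-2w^2+\frac45w^3-\frac{w^4}7-\frac{128}{35}\sqrt w\Big).$$

Evaluating these expressions yields the following upper bounds.

| $\vartheta$ | $w$ | $\int\varepsilon_\vartheta^2$ | $\int\varepsilon_\vartheta^4$ | $\mathcal L(\varepsilon_\vartheta)$ |
|---|---|---|---|---|
| $5/8$ | $23/48$ | $0.0368$ | $0.0043$ | $0.042$ |
| $1$ | $1/6$ | $0.1507$ | $0.0499$ | $0.204$ |

**Step 2 (room in the second profile).** We show that $\varepsilon_1$ also satisfies

$$A(r)\ge r\big(\tfrac58\xi(r)+0.156\big).\tag{A.4}$$

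It vanishes beyond $r_*=1-1/\sqrt6$, and $c=\frac45r_*^2=0.28013\ldots$. For $r\le r_*$ we have $A=r\xi$ and $\xi\ge\xi(r_*)=\frac45r_*>0.47$, which gives (A.4). For $r\ge r_*$,

$$\frac{A(r)}r-\frac58\xi(r)=\frac cr+\frac r2-\frac{5c}8-\frac5{12}\ge\sqrt{2c}-\frac{5c}8-\frac5{12}=0.1567\ldots$$

**Step 3 (interpolation).** If $h\ge0.156$, take $\varepsilon_1$. It is admissible by (A.3), and $0.204\le0.042+1.04h$.

Otherwise take $(1-t)\varepsilon_{5/8}+t\varepsilon_1$ with $t=h/0.156$. The condition $A\ge r(\frac58\xi+h)$ is affine in $(\varepsilon,h)$, so it follows from (A.3) and (A.4). By convexity, $\mathcal L\le0.042+0.162\,t\le0.042+1.04h$. ∎

### A.3 One factor of the likelihood

**Lemma A.5.** *Let $S\subseteq\{1,\dots,n\}$, $s=|S|$ and $k=\lceil2s/3\rceil$. Put*

$$H=\max_{0\le j\le k}\big(|S\cap\{1,\dots,j\}|-\tfrac58j\big).$$

*For every $Z\in(0,1]$ there are $a_1,\dots,a_k\in[0,11]$ such that, on $\Sigma_n$,*

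$$\prod_{i\le k}|\theta_i-a_i|\le Ce^{-0.468s+0.52H}\,Z^{-1/6}\max\Big\{Z,\prod_{i\in S}\theta_i\Big\}^{5/6}.$$

*Proof.* The case $s=0$ is trivial. The zeros chosen below do not depend on $\theta$, so by continuity we may assume $\theta_1>0$. Put $\tau=Z^{1/s}\le1$ and $t_i=\theta_i/\tau$.

**Step 1 (the continuous bound).** On the cell $J_i=(\frac{i-1}s,\frac is]$ define $t(x)=t_i$, and let $\ell=\log t$. Let $f$ be the distribution function of Lebesgue measure on $\bigcup_{i\in S}J_i$. Then $f(x)\le x$ everywhere, and $f(x)\le\frac58x+H/s$ on $[0,\frac23]$. Moreover,

$$s\int\ell\,df=\log\frac{\prod_{i\in S}\theta_i}Z.$$

Take the profile of Lemma A.4 with $h=H/s$. Let $\nu^x$ be the point mass at $0$ for $x<c$, and let $\nu^{\xi(r)}=\nu_{\varepsilon(r)}$. Substitute $x=\xi(r)$ on $[c,\frac23]$ and apply (A.1) and Lemma A.3. This gives

$$s\int_0^{2/3}V^{\nu^x}(t(x))\,dx\le\frac56\Big(\log\frac{\prod_{i\in S}\theta_i}Z\Big)^+-0.469s+0.52H.\tag{A.5}$$

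**Step 2 (the zeros).** For the cells $J_i\subseteq[c,\frac23]$, apply Lemma A.2 to the measures $s\int_{J_i}\nu^x\,dx$ to obtain zeros $b_i$. For every other $i\le k$ put $b_i=0$.

At most two of these other cells overlap $[c,\frac23]$ in positive length. On the overlaps, $\ell(x)\le V^{\nu^x}(t(x))+C$ by Lemma A.2. On $(\frac23,\frac ks]$ we have $\ell\le\log(1/\tau)$. Therefore

$$\sum_{i\le k}\log|t_i-b_i|\le s\int_0^{2/3}V^{\nu^x}(t(x))\,dx+\Big(k-\frac{2s}3\Big)\log\frac1\tau+\frac s{1000}+C.$$

Set $a_i=\tau b_i$ and add $k\log\tau$ to both sides. The claim follows from (A.5) and $\tau^{2s/3}=Z^{2/3}$. ∎

### A.4 Proof of Proposition 3.2

**Step 1 (the product).** Let $y$ have $s$ ones. Write $v_y=v^{(1)}v^{(0)}$, where $v^{(1)}=\prod_{y_i=1}\theta_i$ and $v^{(0)}=\prod_{y_i=0}(1-\theta_i)$.

Apply Lemma A.5 to the set of ones, obtaining $k$ and $H$. Apply it again to the reflected vector $(1-\theta_n,\dots,1-\theta_1)$ and the reflected set of zeros, obtaining $k'$ and $H'$. Since $k\le s$ and $k'\le n-s$, the two applications assign zeros in $[-11,11]$ to disjoint sets of coordinates. The remaining $n-k-k'\ge n/3-2$ coordinates, if there are any, receive the zeros of Fact 2.1.

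All of $Z,v^{(1)},v^{(0)}$ lie in $[0,1]$, so

$$\max\{Z,v^{(1)}\}\max\{Z,v^{(0)}\}\le\max\{Z,v_y\}.$$

Multiplying the three bounds proves the inequality of the proposition with

$$K_y=C\,4^{-n/3}e^{-0.468n+0.52(H+H')}.$$

**Step 2 (the sum over patterns).** Because $k+k'\le n$,

$$e^{1.04(H+H')}\le\sum_{j,j'\ge0,\ j+j'\le n}\exp\Big(1.04\sum_{i\le j}\big(y_i-\tfrac58\big)+1.04\sum_{i>n-j'}\big(1-y_i-\tfrac58\big)\Big).$$

For uniformly random $y$, the two inner sums are independent. The term indexed by $(j,j')$ has mean $\varrho^{j+j'}$, where $\varrho=e^{-0.13}\cosh0.52=0.9995\ldots<1$. The whole sum thus has mean at most $(1-\varrho)^{-2}$. Hence

$$\sum_yK_y^2\le C\,2^n\,4^{-2n/3}e^{-0.936n}=C\big(2^{1/3}e^{0.936}\big)^{-n}.$$

Finally, $2^{1/3}e^{0.936}=3.212\ldots>3.2$. ∎

## Appendix B. Proofs of the regret bounds

### B.1 Reduction to the top moment

Let $G,G'$ be arbitrary priors and write $x_0=p$. For $J\subseteq\{0,\dots,n\}$ put

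$$U_J=\mathbb E_{G'}\prod_{i\in J}g(x_i)-\mathbb E_G\prod_{i\in J}g(x_i).$$

Let $U=U_{\{0,\dots,n\}}$, and let $\Delta$ be the sum of $|U_J|$ over proper subsets $J$.

A product moment of order $r\le n$ is the sum of the data density over the patterns with $y_1=\dots=y_r=1$. So each proper $U_J$ has $L_1$ norm at most $2d(G,G')$, and

$$\int\Delta\,d\mu^{\otimes(n+1)}\le2^{n+2}d(G,G').\tag{B.1}$$

Fix $(p,x,y)$. Write $Z,N$ and $Z',N'$ for the kernels of $G$ and $G'$, and put $q=|\delta_{G'}-\delta_G|\le1$. Expanding $v_y$ gives $|Z-Z'|\le\Delta$ and $|N-N'|\le|U|+\Delta$. Since $Z(\delta_{G'}-\delta_G)=(Z-Z')\delta_{G'}+N'-N$,

$$Zq^2\le Zq\le|U|+2\Delta.\tag{B.2}$$

### B.2 Proof of Theorem 3.1

**Step 1 (the base 3.2).** Relabel so that $x_1\le\dots\le x_n$, which only permutes the patterns. Then $\theta=(g(x_i))_{i=1}^n\in\Sigma_n$ under both priors. We claim that

$$Zq^2\le100K_y^2+4\cdot11^n\Delta.\tag{B.3}$$

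This is clear if $Z\le\Delta$. Otherwise $Z>0$ and $Z'\le2Z$. Take the zeros of Proposition 3.2 for $(y,Z)$. The polynomial $g(p)\prod_i(\theta_i-a_i)$ has top coefficient $1$, and its other coefficients are at most $11^n$ in absolute value. Bound $\max\{Z,v_y\}$ by $Z+v_y$ and apply Jensen's inequality under each prior. This gives

$$|U|\le K_yZ^{-1/3}\big[(2Z)^{5/6}+(3Z)^{5/6}\big]+11^n\Delta\le5K_y\sqrt Z+11^n\Delta.$$

By (B.2), $Zq\le5K_y\sqrt Z+2\cdot11^n\Delta$. If the first term is the larger, then $Zq^2\le100K_y^2$. Otherwise $Zq^2\le Zq\le4\cdot11^n\Delta$. This proves (B.3).

Sum (B.3) over $y$ and integrate. By (2.1), (B.1) and Proposition 3.2, the excess risk is at most $C\cdot3.2^{-n}+16\cdot44^nd(G,G')$.

**Step 2 (the base 2).** Fact 2.1, applied to all $n+1$ sorted values, gives $|U|\le4^{-n}+\Delta$. By (B.1) and (B.2), the excess risk is also at most $2^{-n}+12\cdot4^nd(G,G')$.

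The two steps prove the first claim. The regret bound follows by using the posterior mean of any prior with the given data law. ∎

### B.3 Proof of Corollary 3.3

Let $L=\lfloor(m-1)^{1/(n+2)}\rfloor$, so that $L\ge\frac12m^{1/(n+2)}$. Cut $[0,1]$ at the $\mu$-quantiles of levels $1/L,\dots,(L-1)/L$. This gives at most $2L$ cells, each a single point or an interval of mass at most $1/L$.

**Step 1 (the histogram).** Let $\bar g$ be the cellwise $\mu$-average of $g$. The oscillations of a nondecreasing $g$ over the cells sum to at most $1$, so $\|g-\bar g\|_{L_1(\mu)}\le1/L$. The average $\bar Z$ of $Z_G$ over product cells is the data density generated by $\bar g$. Comparing product Bernoulli laws coordinate by coordinate gives $\|Z_G-\bar Z\|_1\le2n/L$.

Fix a question $j$, and let $\widehat Z$ be the histogram of the other $m-1$ questions. It has at most $(4L)^n$ bins, so by Cauchy–Schwarz,

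$$\mathbb E\|\widehat Z-\bar Z\|_1\le\sqrt{(4L)^n/(m-1)}\le2^n/L.$$

**Step 2 (the fitted prior).** By separability of $L_1$, fix a sequence of monotone priors whose densities are dense in $\{Z_G:G\in\mathcal G_{\rm mono}\}$. Let $\widehat G$ be the first one whose $L_1$ distance to $\widehat Z$ is within $1/L$ of the infimum. This choice is measurable, and the triangle inequality gives

$$\mathbb E\,d(G,\widehat G)\le\mathbb E\|\widehat Z-Z_G\|_1+\frac1{2L}\le\frac{3\cdot2^n}L.$$

Put $\widehat g_j=\delta_{\widehat G}(D_j)$. Since $\widehat G$ is independent of question $j$, Theorem 3.1 applies conditionally on it. Its last term has mean at most $48\cdot88^n/L\le96\cdot88^nm^{-1/(n+2)}$. ∎

### B.4 Proof of Theorem 4.1

**Part (a).** By (B.1), $\Delta=0$ almost everywhere. Let $\lambda$ be the difference of the laws of $F=2g-1\in L_2(\mu)$ under $G'$ and $G$. For every $r\ge0$, Fubini's theorem gives

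$$\iint\langle F,F'\rangle^r\,d\lambda(F)\,d\lambda(F')=\Big\|\int F^{\otimes r}\,d\lambda\Big\|^2_{L_2(\mu^{\otimes r})}.$$

The right side vanishes for $r\le n$ and equals $4^{n+1}\|U\|_2^2$ for $r=n+1$.

On the left we may therefore replace the $(n+1)$-th power by the monic Chebyshev polynomial of degree $n+1$, which is bounded by $2^{-n}$ on $[-1,1]$. We have $|\langle F,F'\rangle|\le1$, and $\lambda\otimes\lambda$ has total variation norm at most $4$. Hence $\|U\|_2^2\le8^{-n}$. By (2.1) and (B.2), the excess risk is at most $2^n\|U\|_1\le2^{-n/2}$.

**Part (b).** Put $\psi(x)=2\pi\mu([0,x])$, which is uniform on $[0,2\pi]$ when $x\sim\mu$. Let $\kappa(z)=(1+\cos z)/2$. Under $G_\pm$, take $g(x)=\kappa(\phi-\psi(x))$, where $\phi$ has density $(1\pm\cos((n+1)\phi))/(2\pi)$ on $[0,2\pi]$.

The likelihood $v_y$ is a trigonometric polynomial of degree $n$ in $\phi$. Both priors therefore have the data density $Z=\frac1{2\pi}\int v_y\,d\phi>0$. Reading off the frequency $n+1$ in $g(p)v_y$ gives

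$$|N_{G_+}-N_{G_-}|=2\cdot4^{-(n+1)}\Big|\cos\sum_{i=0}^n\psi(x_i)\Big|.$$

By (2.1), the excess risk of any rule, averaged over the two priors, is at least

$$\frac14\int\sum_y\frac{(N_{G_+}-N_{G_-})^2}Z\,d\mu^{\otimes(n+1)}=\frac{2^n}{2\cdot16^{n+1}}\,\mathbb E\frac1Z.$$

In the last expectation, $x\sim\mu^{\otimes n}$, and $y$ is uniform and independent of $x$.

Under this law $v_y=\prod_i\kappa(\phi-\zeta_i)$, where the phases $\zeta_i=\psi(x_i)+\pi(1-y_i)$ are independent and uniform modulo $2\pi$. The mean of $\log\kappa$ is $-\log4$. Apply the uniform law of large numbers to the translates of the continuous function $\log(\kappa+\rho)$, and let $\rho\downarrow0$. For every $\eta>0$ this gives

$$Z\le\max_\phi v_y\le4^{-n}e^{\eta n}$$

with probability tending to one. Thus $\mathbb E[1/Z]\ge4^{n-o(n)}$, and $\mathrm{Reg}_n(G_+;\mathcal G_{\rm all})\ge2^{-n-o(n)}$. ∎
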